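\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sol}{\mathcal{S}}
\DeclareMathOperator{\dom}{dom}

\title{A Short Proof of a Corrected Saddle-Point Theorem\\ for Hybrid Games with Set-Valued Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a corrected form of a theorem of Leudo, Ferrante, and Sanfelice, which obtains a weak saddle-point equilibrium and the value of a zero-sum hybrid game from Hamilton--Jacobi--Isaacs inequalities. Examples show that the printed statement is false. We prove its conclusions under three provisos, each of which the original argument also uses: strategies are evaluated in closed loop; the terminal condition holds, at least one-sidedly, along unilateral deviations; and the worst-case derivative of the candidate value function is realized along short flows. The proof follows a single scalar quantity and needs neither an auxiliary ``maximal system'' nor compact-valued data. For a Clarke regular candidate, the third proviso can be replaced by standard regularity and feasibility conditions on the closed-loop flows.
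\end{abstract}

\section{Introduction}

A verification theorem certifies that a feedback law is optimal by means of pointwise inequalities, so that no trajectory has to be computed. We study such a theorem for two opposing players who act on a state that both flows and jumps. In the framework of \cite{GST}, the dynamics are the hybrid inclusion
\begin{equation}\label{eq:H}
\HS\ \left\{
\begin{array}{ll}
\dot x\in F(x,u_C) & \quad (x,u_C)\in C,\\
x^+\in G(x,u_D) & \quad (x,u_D)\in D,
\end{array}\right.
\end{equation}
with $x\in\reals^n$, $u_C=(u_{C1},u_{C2})\in\reals^{m_C}$, and $u_D=(u_{D1},u_{D2})\in\reals^{m_D}$. Player $P_i$ chooses $u_i=(u_{Ci},u_{Di})$. These choices need not determine the solution, so they are scored by the largest cost that they permit. Player $P_1$ minimizes this worst-case cost and $P_2$ maximizes it.

Ferrante and Sanfelice evaluate the cost of hybrid inclusions through Lyapunov-like conditions in \cite{FS18} and treat the one-player problem in \cite{FS19}. Leudo and Sanfelice \cite{LS} solve games in which each input generates a unique solution. The closest work is that of Leudo, Ferrante, and Sanfelice \cite{LFS}, which drops uniqueness. Its main theorem (``Sufficient conditions for Problem $(\diamond)$,'' in Section~5 there) considers a locally Lipschitz function $V$ and a feedback $\kappa$ that satisfy Hamilton--Jacobi--Isaacs conditions and a terminal condition. It asserts that $\kappa$ is a weak saddle-point equilibrium and that $V$ is the value function. The proof, the only one known to us, goes through a \emph{maximal system} $\HS_{\max}$, which keeps only the velocities and jumps that maximize the change of $V$.

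\subsection{Contribution}

The theorem cannot be proved exactly as printed, because it has counterexamples. We prove all of its conclusions after three repairs, each of which makes explicit something that the proof in \cite{LFS} uses.
\begin{itemize}
\item Theorem~\ref{thm:main} is the corrected statement. It evaluates strategies in closed loop, imposes a one-sided terminal condition along unilateral deviations, and assumes that the worst-case derivative of $V$ is realized along short flows.
\item Corollary~\ref{cor:data} replaces the last assumption with conditions on the data. It covers single-valued flows with smooth $V$, and regular convex-valued closed-loop flows with Clarke regular $V$.
\item The examples in Section~\ref{sec:ex} show that the theorem fails if any one of the three repairs is left out.
\end{itemize}

Compared to \cite{LFS}, the proof omits three tasks. It does not solve $\HS_{\max}$. It does not identify a worst-case solution, since a lower bound on a supremum only requires solutions that are nearly costly enough. It does not evaluate the equilibrium cost separately, since the two bounds for deviations already determine it. The intermediate results of \cite{LFS} (Propositions~5.1, 5.2, and~A.1, the two corollaries on changes of sign, and Lemma~A.3) are replaced by one elementary lemma.

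The tools are classical. Adding the accumulated cost to $V$ is the usual device of verification and dissipativity theory \cite{BO,Willems}, and it also underlies the estimates in \cite{FS18,LFS}. Extending a trajectory as far as an inequality permits is the method of viability theory and weakly monotone functions \cite{AC,CLSW,Haddad}; see \cite{ALQSS} for systems with jumps.

Sections~\ref{sec:pre} and~\ref{sec:game} define the game, and Sections~\ref{sec:cost} and~\ref{sec:main} contain the proof. The examples and closing remarks follow. The Appendix proves Corollary~\ref{cor:data}, on which Theorem~\ref{thm:main} does not depend.

\subsection{Notation}

The projection of a set of state-input pairs onto the state space is denoted by $\Pi$, and $\sup\emptyset=-\infty$. The tangent cone $T_X(x)$ consists of the vectors $f$ for which there are $h_k\downarrow0$ and $f_k\to f$ with $x+h_kf_k\in X$. For $V$ Lipschitz near $x$, the Clarke derivative \cite{Clarke} is
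\[
V^\circ(x,f):=\limsup_{y\to x,\ h\downarrow0}\frac{V(y+hf)-V(y)}{h}=\max_{\nu\in\partial V(x)}\langle\nu,f\rangle .
\]
The function $V$ is \emph{Clarke regular} at $x$ if its one-sided derivative in each direction $f$ exists and equals $V^\circ(x,f)$. Convex functions and $C^1$ functions are Clarke regular.

\section{Preliminaries}\label{sec:pre}

\subsection{Hybrid Systems with Inputs}

A \emph{hybrid time domain} is the union of a nested sequence of sets of the form $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$, where $0=t_0\le t_1\le\dots\le t_{J+1}$. Its points are ordered by $t+j$. We write $I^j$ for the interval of times $t$ such that $(t,j)$ is in the domain.

\begin{definition}[Solution to $\HS$]
A solution from $\xi$ is a pair $(\phi,u)$ of functions on a common hybrid time domain, with $\phi(0,0)=\xi$, such that
\begin{itemize}
\item $(\xi,u_C(0,0))\in\overline C$ or $(\xi,u_D(0,0))\in D$;
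\item on each $I^j$, $\phi(\cdot,j)$ is locally absolutely continuous and $u(\cdot,j)$ is measurable and locally essentially bounded;
\item on the interior of each $I^j$, $(\phi,u_C)\in C$ everywhere and $\dot\phi\in F(\phi,u_C)$ almost everywhere;
\item if $(t,j),(t,j+1)\in\dom\phi$, then $(\phi,u_D)(t,j)\in D$ and $\phi(t,j+1)\in G((\phi,u_D)(t,j))$.
\end{itemize}
It is \emph{compact} if its domain is compact.
\end{definition}

Because inputs are locally essentially bounded, $\phi$ takes its values in $\Pi(\overline C)\cup\Pi(D)\cup G(D)$. Limits along a solution are taken as $(t,j)\to\sup\dom\phi$. If the domain has a last point, they are the values at that point.

\subsection{Hybrid Closed-Loop Systems}

A \emph{strategy} of $P_i$ is a map $\gamma_i$ that assigns a value of $u_i$ to each $(t,j,x)\in\reals_{\ge0}\times\nats\times\reals^n$. This includes the state feedbacks of \cite{LFS} and inputs that depend on time alone. For $\gamma=(\gamma_1,\gamma_2)$, a solution to the closed-loop system $\HS_\gamma$ is a solution to $\HS$ with $u(t,j)=\gamma(t,j,\phi(t,j))$ on its domain. It is \emph{maximal} if no other solution to $\HS_\gamma$ extends it. The set of maximal solutions from $\xi$ is $\Sol_\gamma(\xi)$.

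\section{Two-Player Zero-Sum Hybrid Games}\label{sec:game}

\subsection{Game Formulation}

The game consists of $\HS$, arbitrary sets $\K_1,\K_2$ of strategies, stage costs $L_C(x,u_C)\ge0$ and $L_D(x,u_D)\ge0$, and a terminal cost $q:\reals^n\to\reals$. The cost accumulated by a solution up to time $(t,j)$ is
\[
R(t,j):=\sum_{i=0}^{j}\int_{I^i\cap[0,t]}L_C((\phi,u_C)(s,i))\,ds+\sum_{i=0}^{j-1}L_D((\phi,u_D)(t_{i+1},i)).
\]
The cost of the solution and the worst-case cost of a pair of strategies are
\begin{equation}\label{eq:J}
\widetilde\J(\phi,u):=\lim R+\limsup q(\phi),
\qquad
\J(\xi,\gamma):=\sup_{(\phi,u)\in\Sol_\gamma(\xi)}\widetilde\J(\phi,u).
\end{equation}
As in \cite{LFS}, costs are understood to be well defined: the integrands are measurable and $\widetilde\J$ is not of the form $\infty-\infty$. A pair $\gamma$ is \emph{playable} from $\xi$ if $\Sol_\gamma(\xi)\ne\emptyset$. Only playable pairs have a cost.

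\subsection{Equilibrium Solution Concept}

Given $\kappa=(\kappa_1,\kappa_2)\in\K_1\times\K_2$, its \emph{unilateral deviations} are the pairs $(\kappa_1,\gamma_2)$ and $(\gamma_1,\kappa_2)$ with $\gamma_i\in\K_i$. They include $\kappa$ itself. When discussing $\kappa$ at $\xi$, we take $\kappa$ to be playable from $\xi$. Like \cite{LFS}, we disregard deviations that are not playable; that is, we remove the corresponding $\gamma_i$ from $\K_i$.

\begin{definition}[Weak saddle-point equilibrium and value]
The pair $\kappa$ is a weak saddle-point equilibrium at $\xi$ if
\[
\J(\xi,(\kappa_1,\gamma_2))\le\J(\xi,\kappa)\le\J(\xi,(\gamma_1,\kappa_2))
\qquad\forall\gamma_1\in\K_1,\ \gamma_2\in\K_2 .
\]
The game has value $\J^*(\xi)$ if, with the inner extrema taken over playable pairs,
\[
\J^*(\xi)=\min_{\gamma_1\in\K_1}\sup_{\gamma_2\in\K_2}\J(\xi,\gamma)
=\max_{\gamma_2\in\K_2}\inf_{\gamma_1\in\K_1}\J(\xi,\gamma).
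\]
\end{definition}

\section{Cost Evaluation along a Solution}\label{sec:cost}

From now on, $V$ is a continuous real function whose domain contains $\Pi(\overline C)\cup\Pi(D)\cup G(D)$ and which is Lipschitz near each point of $\Pi(C)$. Following \cite{LFS}, set
\begin{gather*}
\dot V(x,u_C):=\sup\{V^\circ(x,f):f\in F(x,u_C)\cap T_{\Pi(C)}(x)\},\\
\LL_C(x,u_C):=L_C(x,u_C)+\dot V(x,u_C),\qquad
\LL_D(x,u_D):=L_D(x,u_D)+\sup_{g\in G(x,u_D)}V(g).
\end{gather*}
Along a solution from $\xi$, we follow the quantity
\[
W(t,j):=R(t,j)+V(\phi(t,j)).
\]
It starts at $W(0,0)=V(\xi)$. It is left continuous in $t$, by monotone convergence. A jump from $x$ to $g$ with input $u_D$ changes it by
\begin{equation}\label{eq:jump}
L_D(x,u_D)+V(g)-V(x).
\end{equation}

\begin{lemma}[Flows and terminal cost]\label{lem}
Along every solution $(\phi,u)$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\frac{d}{dt}V(\phi)\le\dot V(\phi,u_C)$ almost everywhere on each $I^j$.
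\item If $L_C(\phi,u_C)+\frac{d}{dt}V(\phi)\le0$ (resp.\ $\ge0$) almost everywhere on a subinterval of $I^j$, then $W$ is nonincreasing (resp.\ nondecreasing) there.
\item If $\limsup q(\phi)\le\limsup V(\phi)$, then $\widetilde\J(\phi,u)\le\limsup W$. The same is true with both inequalities reversed.
\end{enumerate}
\end{lemma}

\begin{proof}
On the interior of $I^j$, the arc $\phi$ stays in $\Pi(C)$. Hence $V(\phi)$ is locally absolutely continuous there, and $\dot\phi\in F(\phi,u_C)\cap T_{\Pi(C)}(\phi)$ almost everywhere. The Lipschitz property gives, almost everywhere,
\[
\frac{d}{dt}V(\phi)=\lim_{h\downarrow0}\frac{V(\phi+h\dot\phi)-V(\phi)}{h}\le V^\circ(\phi,\dot\phi)\le\dot V(\phi,u_C),
\]
which is (i). For (ii), integrate between interior points, and reach the endpoints by continuity of $V$ and monotone convergence.

If $\lim R<\infty$, then $\limsup W=\lim R+\limsup V(\phi)$, which gives (iii). Otherwise $\widetilde\J=\infty$, so the reversed statement is trivial, while $\limsup V(\phi)\ge\limsup q(\phi)>-\infty$ gives $\limsup W=\infty$.
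\end{proof}

\section{Weak Saddle-Point Equilibrium Solution}\label{sec:main}

\begin{theorem}[Sufficient conditions for a weak saddle point]\label{thm:main}
Let $V$ be as in Section~\ref{sec:cost}, let $\xi\in\Pi(\overline C)\cup\Pi(D)$, and let $\kappa\in\K_1\times\K_2$ be a state feedback that is playable from $\xi$. Suppose the following hold.
\begin{enumerate}[label=\arabic*)]
\item Whenever the argument of $\LL_C$ lies in $C$, or that of $\LL_D$ lies in $D$, the corresponding inequality below is satisfied:
\begin{align}
\LL_C(x,(\kappa_{C1}(x),u_{C2}))&\le0, & \LL_D(x,(\kappa_{D1}(x),u_{D2}))&\le V(x),\label{eq:up}\\
\LL_C(x,(u_{C1},\kappa_{C2}(x)))&\ge0, & \LL_D(x,(u_{D1},\kappa_{D2}(x)))&\ge V(x).\label{eq:low}
\end{align}
\item For all $\gamma_1\in\K_1$ and $\gamma_2\in\K_2$, the inequality $\limsup q(\phi)\le\limsup V(\phi)$ holds on $\Sol_{(\kappa_1,\gamma_2)}(\xi)$, and its reverse holds on $\Sol_{(\gamma_1,\kappa_2)}(\xi)$.
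\item For each $\gamma_1\in\K_1$, if a compact solution to $\HS_{(\gamma_1,\kappa_2)}$ from $\xi$ can be extended by a flow but not by a jump, then it can be extended by a flow of positive length along which $\frac{d}{dt}V(\phi)=\dot V(\phi,u_C)$ almost everywhere.
\end{enumerate}
Then $\kappa$ is a weak saddle-point equilibrium at $\xi$, and
\[
\J^*(\xi)=\J(\xi,\kappa)=V(\xi).
\]
If, in addition, $G(x,\kappa_D(x))$ is compact whenever $(x,\kappa_D(x))\in D$, then some solution in $\Sol_\kappa(\xi)$ attains this cost.
\end{theorem}

\begin{proof}
We show that a) when $P_1$ plays $\kappa_1$, every maximal solution costs at most $V(\xi)$; b) when $P_2$ plays $\kappa_2$, some maximal solution costs at least $V(\xi)-\varepsilon$; and c) these two bounds imply the claims.

\smallskip
a) Take any solution in $\Sol_{(\kappa_1,\gamma_2)}(\xi)$. By \eqref{eq:up} and Lemma~\ref{lem}(i)--(ii), $W$ does not increase during flows. By \eqref{eq:up} and \eqref{eq:jump}, it does not increase at jumps. Thus $W\le V(\xi)$, and item~2) with Lemma~\ref{lem}(iii) yields
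\begin{equation}\label{eq:a}
\J(\xi,(\kappa_1,\gamma_2))\le V(\xi).
\end{equation}

b) Let $\gamma=(\gamma_1,\kappa_2)$ and $\varepsilon>0$. Call a solution to $\HS_\gamma$ from $\xi$ \emph{costly} if
\[
W(t,j)\ge V(\xi)-\varepsilon+2^{-j}\varepsilon\qquad\forall(t,j)\in\dom\phi .
\]
The solution with domain $\{(0,0)\}$ is costly, and so is the union of any chain of costly solutions ordered by extension. By Zorn's lemma, there is a costly solution $(\phi,u)$ with no proper costly extension. We claim that it belongs to $\Sol_\gamma(\xi)$.

Suppose instead that some solution to $\HS_\gamma$ extends it properly. That solution is defined at $(T,J):=\sup\dom\phi$, and its restriction up to $(T,J)$ is costly by left continuity of $W$. Therefore $(T,J)\in\dom\phi$. Write $(x,v):=(\phi,u_D)(T,J)$.
\begin{itemize}
\item If $(x,v)\in D$, then \eqref{eq:low} provides $g\in G(x,v)$ with $L_D(x,v)+V(g)-V(x)\ge-2^{-J-1}\varepsilon$. By \eqref{eq:jump}, jumping to $g$ is a costly extension.
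\item If $(x,v)\notin D$, the assumed extension must flow. Item~3) then provides a flow along which $L_C+\frac{d}{dt}V(\phi)=\LL_C\ge0$ almost everywhere. By Lemma~\ref{lem}(ii), it is a costly extension.
\end{itemize}
Both cases contradict the choice of $(\phi,u)$, which proves the claim. Item~2) and Lemma~\ref{lem}(iii) now give $\widetilde\J(\phi,u)\ge V(\xi)-\varepsilon$. As $\varepsilon$ is arbitrary,
\begin{equation}\label{eq:b}
\J(\xi,(\gamma_1,\kappa_2))\ge V(\xi).
\end{equation}

c) Taking $\gamma_2=\kappa_2$ in \eqref{eq:a} and $\gamma_1=\kappa_1$ in \eqref{eq:b} gives $\J(\xi,\kappa)=V(\xi)$. Hence \eqref{eq:a} and \eqref{eq:b} are the saddle-point inequalities. They also give $\sup_{\gamma_2}\J\ge V(\xi)$ for every $\gamma_1$, with equality at $\kappa_1$, and $\inf_{\gamma_1}\J\le V(\xi)$ for every $\gamma_2$, with equality at $\kappa_2$. Thus $\J^*(\xi)=V(\xi)$.

Under the compactness assumption, the supremum in $\LL_D(x,\kappa_D(x))$ is attained. Step b) then works for $\gamma=\kappa$ with $\varepsilon=0$ and produces a solution of cost $V(\xi)$.
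\end{proof}

\begin{remark}[Relation to the printed theorem]\label{rem:rel}
Item~1) is the Hamilton--Jacobi--Isaacs hypothesis of \cite{LFS}; the two equalities listed there follow from \eqref{eq:up}--\eqref{eq:low}. The regularity of $V$ is unchanged. The three repairs are as follows.
\begin{itemize}
\item The definitions in \cite{LFS} take the worst case over trajectories driven by a fixed input signal. The proof there instead applies $\kappa_i$ to the state of the deviating trajectory, through the sets $\Sol^s_{\HS_{\max}}$ and $\Sol^w_{\HS}$. The cost \eqref{eq:J} follows the proof.
\item The printed theorem assumes $\limsup q(\phi)=\limsup V(\phi)$ on $\Sol_\kappa(\xi)$ only, which is item~2) with $\gamma_i=\kappa_i$. Steps b) and c) of its proof use this equality along deviations as well. Item~2) keeps one inequality for each player.
\item From each initial state and for each deviation of $P_1$, that proof takes a solution to $\HS_{\max}$, treats it as a maximal solution of the game, and uses $\frac{d}{dt}V(\phi)=\dot V$ along it. Item~3) asks for this identity only on a short interval, and only where no jump is available.
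\end{itemize}
If the solution in the last point is granted outright, our step b) reduces to the observation that $W$ is nondecreasing along it. The extension argument is needed only because item~3) assumes less.
\end{remark}

\begin{corollary}[Conditions on the data]\label{cor:data}
Theorem~\ref{thm:main} holds without item~3) in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $C$ is empty, or $F$ is single valued on $C$ and $V$ is $C^1$ near $\Pi(C)$.
\item The set $X:=\Pi(C)$ is closed, $V$ is Clarke regular on $X$, and each $\gamma=(\gamma_1,\kappa_2)$ with $\gamma_1\in\K_1$ is a locally bounded Borel state feedback with the following properties on $X$: $(x,\gamma_C(x))\in C$; the map $x\mapsto F(x,\gamma_C(x))$ is upper semicontinuous with compact convex values; and $x\mapsto L_C(x,\gamma_C(x))$ is continuous.
\end{enumerate}
\end{corollary}

The proof is in the Appendix. The conditions in (ii) concern the flow map itself, whereas the existence result \cite[Proposition~A.8]{LFS} assumes regularity of the map of maximizing velocities.

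\section{Examples}\label{sec:ex}

Each example below satisfies all hypotheses of the theorem printed in \cite{LFS} and violates its conclusion. Each one isolates a single repair and is consistent with the other two.

\begin{example}[Fixed input signals]
Let $C=\emptyset$ and $D=\{0,1,2\}\times\{1,2\}\times\{0\}$, with $G(0,\cdot)=\{1,2\}$ and $G(1,\cdot)=G(2,\cdot)=\{3\}$. Take
\[
L_D(x,u_D)=|x(u_{D1}-x)|,\qquad V=q=0,\qquad\kappa_D(x)=(\max\{1,x\},0).
\]
On $D$ we have $\LL_D=L_D\ge0$, with equality under $\kappa$. Every maximal solution from $0$ has two jumps. A fixed signal specifies the second input of $P_1$ regardless of whether the first jump leads to $1$ or to $2$, and one of these outcomes costs at least $1$. So every such signal has worst-case cost at least $1$, although $V(0)=0$.
\end{example}

\begin{example}[Terminal cost away from equilibrium]
Let $C=\emptyset$, $D=\{0\}\times\{0,1\}\times\{0\}$, and $G(x,u_D)=\{1+u_{D1}\}$. Take $L_D=0$, $V=1$, $q(x)=|2-x|$, and $\kappa=0$. Then $\LL_D=V$ on $D$. The closed-loop solution from $0$ ends at $1$, where $q=V$, and costs $1$. By playing $u_{D1}=1$, player $P_1$ pays $q(2)=0$. Hence $\kappa$ is not an equilibrium and $V(0)$ is not the value.
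\end{example}

\begin{example}[A derivative that no flow realizes]
Consider a system without inputs, with $C=\reals$, $D=\emptyset$, $F=\{1\}$, and $L_C=q=0$, so that every cost is zero. We use the well-known failure of the chain rule for the Clarke derivative; see \cite{BP} for the class of functions that obey it. Let $E\subset[0,1]$ be compact and nowhere dense with Lebesgue measure $1/2$, and let $V(x)$ be the measure of $E\cap[x,\infty)$.

Since $V$ is Lipschitz and nonincreasing, $V^\circ(x,1)\le0$. Since $V$ is locally constant on a dense open set, $V^\circ(x,1)\ge0$. Thus $\LL_C=0$ everywhere. Moreover, $V(\phi)\to0=q$ along every maximal solution. Yet $V(0)=1/2$ is not the value.

Smoothness of $V$ alone does not remove the difficulty. Let $C=\reals\times(-\infty,1)$, $D=\emptyset$, and $F(x)=(-\operatorname{Sgn}x_1)\times\{1\}$, where $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}0=[-1,1]$. Take $V(x)=q(x)=x_1-x_2$, with $L_C(x)=2$ for $x_1>0$ and $L_C(x)=0$ otherwise. Again $\LL_C=0$ on $C$. As $x_1^2$ cannot increase along solutions, the only maximal solution from the origin is $\phi(t,0)=(0,t)$, $t\in[0,1]$. Its cost is $-1$, whereas $V(0,0)=0$.
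\end{example}

\section{Conclusion and Future Work}

With the three repairs of Remark~\ref{rem:rel}, the theorem of \cite{LFS} follows from two facts about the accumulated cost plus $V$. The feedback of the minimizer keeps this quantity at or below its initial value on every solution. The feedback of the maximizer keeps it above that value, up to an arbitrarily small loss, on some maximal solution. We leave open which conditions on the data can replace item~3) when the flow map is set valued and deviations are arbitrary discontinuous feedbacks.

\begin{thebibliography}{99}

\bibitem{AC} J.-P. Aubin and A. Cellina, \emph{Differential Inclusions}, Springer, 1984.

\bibitem{ALQSS} J.-P. Aubin, J. Lygeros, M. Quincampoix, S. Sastry, and N. Seube, \emph{Impulse differential inclusions: a viability approach to hybrid systems}, IEEE Trans. Automat. Control, 47 (2002), pp.~2--20.

\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed., SIAM, 1999.

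\bibitem{BP} J. Bolte and E. Pauwels, \emph{Conservative set valued fields, automatic differentiation, stochastic gradient method and deep learning}, arXiv:1909.10300.

\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{FS18} F. Ferrante and R. G. Sanfelice, \emph{Cost evaluation for hybrid inclusions: a Lyapunov approach}, 2018, hal-01850393.

\bibitem{FS19} F. Ferrante and R. G. Sanfelice, \emph{Certifying optimality in hybrid control systems via Lyapunov-like conditions}, 2019, hal-02137357.

\bibitem{GST} R. Goebel, R. G. Sanfelice, and A. R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}, Princeton University Press, 2012.

\bibitem{Haddad} G. Haddad, \emph{Monotone trajectories of differential inclusions and functional differential inclusions with memory}, Israel J. Math., 39 (1981), pp.~83--100.

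\bibitem{LFS} S. J. Leudo, F. Ferrante, and R. G. Sanfelice, \emph{Two-player zero-sum hybrid games with set-valued dynamics}, arXiv preprint, November 2026.

\bibitem{LS} S. J. Leudo and R. G. Sanfelice, \emph{Two-player zero-sum hybrid games}, arXiv:2407.10107.

\bibitem{Willems} J. C. Willems, \emph{Dissipative dynamical systems, part I: General theory}, Arch. Rational Mech. Anal., 45 (1972), pp.~321--351.

\end{thebibliography}

\appendix
\section{Appendix}

We use the following classical result \cite{Haddad}; see also \cite[Chapter~4]{AC}.

\begin{theorem}[Local viability]\label{thm:viab}
Let $K\subset\reals^N$ be closed, and let $\Phi:K\rightrightarrows\reals^N$ be upper semicontinuous with compact convex values. Suppose that $\Phi(y)\cap T_K(y)\ne\emptyset$ for all $y\in K$. Then, for each $y_0\in K$, there are $\delta>0$ and an absolutely continuous $y:[0,\delta]\to K$ with $y(0)=y_0$ and $\dot y\in\Phi(y)$ almost everywhere.
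\end{theorem}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
In case (i), every flow satisfies $\frac{d}{dt}V(\phi)=\langle\nabla V(\phi),F(\phi,u_C)\rangle=\dot V(\phi,u_C)$ almost everywhere, so item~3) holds.

For case (ii), recall that item~3) was used only once, to extend a compact solution by a flow on which $W\ge W(T,J)$. We construct such a flow directly. The endpoint $x_0=\phi(T,J)$ lies in $X$, because some flow starts there and $X$ is closed. Define $\ell(x):=L_C(x,\gamma_C(x))$ and
\[
K:=\{(x,z)\in X\times\reals:V(x)+z\ge V(x_0)\},\qquad
\Phi(x,z):=F(x,\gamma_C(x))\times\{\ell(x)\}.
\]
The set $K$ is closed, and $\Phi$ is upper semicontinuous with compact convex values.

Let $(x,z)\in K$. By \eqref{eq:low}, compactness, and continuity of $V^\circ(x,\cdot)$, some $f\in F(x,\gamma_C(x))\cap T_X(x)$ satisfies $V^\circ(x,f)\ge-\ell(x)$. Choose $h_k\downarrow0$ and $f_k\to f$ with $x_k:=x+h_kf_k\in X$. Since $V$ is Lipschitz near $x$ and Clarke regular, $(V(x_k)-V(x))/h_k\to V^\circ(x,f)$. Consequently,
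\[
r_k:=\max\Big\{\ell(x),\frac{V(x)-V(x_k)}{h_k}\Big\}\to\ell(x),
\qquad (x_k,z+h_kr_k)\in K .
\]
Hence $(f,\ell(x))\in\Phi(x,z)\cap T_K(x,z)$.

Theorem~\ref{thm:viab} yields an arc $(x(s),z(s))\in K$, $s\in[0,\delta]$, from $(x_0,0)$, with $z(s)=\int_0^s\ell(x(\sigma))\,d\sigma$. The input $\gamma(x(\cdot))$ is measurable and bounded, and $(x(s),\gamma_C(x(s)))\in C$ for all $s$. Thus $\phi(T+s,J):=x(s)$ extends the solution to $\HS_\gamma$, and
\[
W(T+s,J)=R(T,J)+z(s)+V(x(s))\ge W(T,J),
\]
as required.
\end{proof}

\end{document}
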